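\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{The Maximum Number of Strict Equilibria in\\ Network Threshold Games with Bounded Integer Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Langtry, Taylor and Zhang list all equilibria of a threshold game on two special classes of unweighted networks, and explain multiplicity by cohesive groups with few links between them. This paper determines how long such a list can be. The largest number of strict equilibria on an unweighted network of $n$ agents is $2^{\,n-\Theta(\sqrt n\log n)}$. More generally, when link strengths lie in $\{0,1,\dots,L\}$ for a fixed $L\ge1$, it is $2^{\,n-\Theta(n^{1/(L+1)}\log n)}$. The upper bound allows directed links and arbitrary thresholds. The lower bound comes from a majority game on a nearly complete undirected network, in which no non-extreme equilibrium contains a smaller non-empty cohesive group. As a consequence, replacing links of strengths $1$ and $2$ by unweighted links without losing strict equilibria can require at least order $\sqrt n\log n$ additional agents.

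\smallskip
\noindent\emph{JEL Codes:} C72, D85. \quad
\emph{Keywords:} networks, threshold games, strategic complements, multiple equilibria, cohesion.
\end{abstract}

In a network threshold game, an agent wants to take an action when the total strength of her links to others who take it exceeds her threshold. \citet{LTZ}, henceforth LTZ, show that differences in thresholds can be moved into the network. The largest and smallest equilibria can then be read off from cores of transformed networks.

The equilibria in between are harder to describe. LTZ list them for nested split graphs and for chains of overlapping cliques, assuming unweighted and undirected links, a common threshold and no indifferences (their Remarks 1 and 2). In both cases the explanation rests on `moats'. A cohesive group can act differently from its surroundings when few links cross its boundary, and equilibria multiply when several groups can do so independently. The smallest such group is a pair, so independent groups generate at most $2^{n/2}$ equilibria among $n$ agents.

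This paper asks how far that description extends, and how many equilibria there can be. It begins with an example that satisfies all of LTZ's simplifying assumptions. Place $n=m^2$ agents on a square grid, with $m$ a multiple of four. Link two agents unless they share a row or a column, and let everyone follow the majority of her neighbours. Apart from the two unanimous profiles, the equilibria are exactly the profiles in which half of each row and half of each column take the action. All are strict, and there are $2^{\,n-O(\sqrt n\log n)}$ of them. Yet the network is nearly complete, and none of these equilibria can be assembled from smaller cohesive groups.

The main result is that this example is optimal, up to the constant in the term $O(\sqrt n\log n)$. No unweighted network has more than $2^{\,n-c\sqrt n\log n}$ strict equilibria, for an absolute $c>0$ and large $n$. This holds even when links are directed and each agent has her own threshold.

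Both bounds extend to links with strengths in $\{0,1,\dots,L\}$. For each fixed $L\geq1$, the maximum number of strict equilibria is
\[
2^{\,n-\Theta\left(n^{1/(L+1)}\log n\right)} .
\]
So heterogeneous thresholds and directed links affect at most the constant in the second term, while each additional level of link strength changes its exponent. This limits what a transformation like that of LTZ can do. They absorb arbitrary thresholds using one auxiliary agent. Reducing the range of strengths from $\{0,\dots,L+1\}$ to $\{0,\dots,L\}$ without losing strict equilibria can take at least order $n^{1/(L+1)}\log n$ auxiliary agents.

\subsection*{Related Literature}
The model is that of LTZ, which nests the fractional thresholds of \citet{Morris} and the absolute thresholds of \citet{GG}. It is well known that there can be exponentially many equilibria. \citet{ADO} consider the maximum number on unweighted networks and note a lower bound of $2^{n/3}$, without seeking the best one. \citet{NearyA} gives connected common-threshold games with more than $2^{n/4}$ equilibria, and \citet{DallAsta} studies the equilibrium landscape with methods from statistical mechanics. I know of no published unweighted construction whose exponential rate approaches that of $2^n$.

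The best published upper bound that I know to apply comes from extremal set theory. If $M$ and $M'$ are the active sets of two strict equilibria, then $|M\setminus M'|\neq1$, because a lone member of $M\setminus M'$ would want to join $M'$. \citet{LL} show that a family with this property has $O(2^n/n^{3/2})$ members. \citet{ARS} bound the number of fixed points of a monotone Boolean network in terms of its cycles. Neither approach uses a restriction on link strengths.

Threshold games on undirected networks are Hopfield networks with non-negative weights \citep[see][]{NearyB}. The grid example resembles the row and column inhibition of \citet{HT}, with a constant added to every link to make it non-negative. \citet{HillarTran} use weights that depend on shared labels to store cliques as stable states.

The upper bound borrows several ideas. Its last step adapts the polynomial method for sets with few distances \citep{Koornwinder,DGS}, in the approximate form associated with \citet{Alon}. Bounding the probability of many linear constraints by their robust rank goes back to \citet{Halasz}; see also \citet{FJZ}. The use of the Brascamp--Lieb inequality for such probabilities follows \citet{Ball} and \citet{RV15}. The proof also uses maximal-volume row selection \citep{GT} and the negative second moment identity of \citet{TV}. The new part is to deduce, from the number of equilibria alone, a low-rank structure accurate enough for the polynomial method to give the correct order, including the logarithm.

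\section{Model}
\paragraph{Agents and links.} The set of agents is $N$, with $|N|=n$. A network is a non-negative $n\times n$ matrix $G$ with zero diagonal, where $G_{ij}$ is the strength of the link from $i$ to $j$. Agent $i$ has degree $d_i=\sum_jG_{ij}$ and threshold $k_i\in\R$. The network need not be symmetric or connected.

\paragraph{Actions and equilibrium.} Agents simultaneously choose $x_i\in\{0,1\}$, and those choosing $1$ are \emph{active}. Agent $i$ strictly prefers action $1$ if $\sum_jG_{ij}x_j>k_i$, strictly prefers action $0$ if $\sum_jG_{ij}x_j<k_i$, and is otherwise indifferent. A profile is a \emph{strict equilibrium} if everyone strictly prefers the action she takes. Only pure profiles are considered, and each is identified with its set of active agents.

\begin{defn}[Levels]
Let $L\ge1$ be an integer. A game has \emph{$L$ levels} if each agent $i$ has a unit $\omega_i>0$ such that $G_{ij}\in\{0,\omega_i,2\omega_i,\dots,L\omega_i\}$ for all $j$. Let $\mathcal E_L(n)$ be the largest number of strict equilibria of an $n$-agent game with $L$ levels.
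\end{defn}

\subsection{Discussion: units, ties and cohesion}
Dividing row $i$ of $G$ and the threshold $k_i$ by $\omega_i$ leaves best responses unchanged. So $\mathcal E_L(n)$ is also the maximum over networks with entries in $\{0,\dots,L\}$, and $L=1$ is the unweighted case. Allowing individual units makes the class closed under LTZ's transformation. That transformation rescales rows and adds links to a non-strategic `shadow' agent, and such links only shift thresholds.

If nobody is ever indifferent, as in LTZ's Proposition 3, then every equilibrium is strict. If each agent breaks ties in a fixed direction, a small shift of the thresholds leads back to that case. Some such convention is needed for the upper bound. On a complete bipartite network with sides of even size $n/2$ and thresholds $n/4$, there are order $2^n/n$ profiles at which everyone is indifferent.

Call a set $M$ \emph{cohesive} if $\sum_{j\in M}G_{ij}\ge k_i$ for every $i\in M$. This is the first of the two conditions in LTZ's Proposition 3, and every equilibrium satisfies it. Throughout, logarithms are natural and implicit constants may depend on $L$.

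\section{Multiplicity Without Moats}
An agent on the grid has two attributes, her row and her column. With $L$ levels there is room for $L+1$ attributes.

\begin{defn}[Attribute game]
Let $m\ge4$, and let $N$ be a non-empty subset of $(\Z/m\Z)^{L+1}$, whose coordinates are called attributes. A \emph{class} consists of all agents with a given value of a given attribute. Suppose that each of the $(L+1)m$ classes has $n/m$ members, and that $n/m$ is even. The \emph{attribute game} on $N$ has links and common threshold
\[
G_{ij}=\#\{a: i_a\ne j_a\}-1\quad(i\neq j),
\qquad
k=\frac n2\Big(L-\frac{L+1}{m}\Big)+\frac12 .
\]
A set of agents is \emph{balanced} if it contains exactly half of every class.
\end{defn}

This network is undirected and has entries in $\{0,\dots,L\}$. If $T$ agents are active, and $T_{a,v}$ of them have value $v$ of attribute $a$, then
\begin{equation}\label{eq:exposure}
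\sum_jG_{ij}x_j=LT-\sum_{a=1}^{L+1}T_{a,i_a}+x_i .
\end{equation}
The last term appears because the formula for $G_{ij}$ would give $-1$ at $j=i$, whereas $G_{ii}=0$. So once the class totals are fixed, an agent sees one more unit of activity when she is active than when she is not. A threshold between these two values supports either choice.

\begin{prop}\label{prop:example}
In an attribute game, $k$ is half of every agent's degree and nobody is ever indifferent. Moreover:

\noindent(i) every non-empty cohesive set has at least $n/2$ members;

\noindent(ii) the equilibria are exactly $\emptyset$, $N$ and the balanced sets.
\end{prop}

The game therefore has both a common absolute threshold and a common fractional threshold. At a balanced set, the links from an outsider to the active agents add up to just one unit less than those from an insider. Balance imposes only $(L+1)m$ constraints, so balanced sets can be very numerous.

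\begin{prop}[Lower bound]\label{prop:lower}
Fix $L\geq 1$.

\noindent(i) Let $m\ge4$ be even, and let $n\le m^{L+1}$ be a positive multiple of $4m$. Some attribute game with $n$ agents has at least $2^n(n+1)^{-(L+2)m}$ balanced sets.

\noindent(ii) There is a constant $C_L$ such that, for every sufficiently large $n$, some $n$-agent game has at least $2^{\,n-C_Ln^{1/(L+1)}\log n}$ strict equilibria, a connected undirected network with entries in $\{0,\dots,L\}$, a common threshold and no indifferences.
\end{prop}

These results show why a description in terms of small cohesive groups cannot cover all unweighted networks. Each balanced set is a minimal non-empty cohesive set. Any two distinct balanced sets have join $N$ and meet $\emptyset$ in the lattice of equilibria. Hence a family that generates the equilibria by joins and meets must contain every balanced set.

\section{The Upper Bound}
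The attribute game makes no use of heterogeneous thresholds or directed links. The main result says that they would add little.

\begin{prop}[Upper bound]\label{prop:upper}
For each fixed $L\ge1$ there is a constant $c_L>0$ such that, for all sufficiently large $n$, every $n$-agent game with $L$ levels has at most $2^{\,n-c_Ln^{1/(L+1)}\log n}$ strict equilibria. The network may be directed and the thresholds are arbitrary.
\end{prop}

\begin{cor}\label{cor:main}
For each fixed $L\ge1$, $\mathcal E_L(n)=2^{\,n-\Theta(n^{1/(L+1)}\log n)}$ as $n\to\infty$. The same holds if attention is restricted to connected undirected networks with a common threshold.
\end{cor}

The idea behind Proposition~\ref{prop:upper} is visible in equation \eqref{eq:exposure}, which says that $G-I$ has low rank. Suppose that $G$ has entries in $\{0,\dots,L\}$ and that $G-\beta I$ has rank $r$, for some $\beta>0$. Apply the polynomial $t(t-1)\cdots(t-L)$ to each entry. The result is diagonal and invertible, and its rank is at most $(r+1)^{L+1}$. So $r$ is at least of order $n^{1/(L+1)}$. If fixing each of $r$ aggregates reduces the number of profiles by a power of $n$, the bound follows.

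A general game need not have this exact form, and an aggregate involving only a few agents can be fixed far more cheaply. The proof in Appendix~\ref{sec:proofs} deals with both problems. It first shows that, in a game with very many equilibria, a positive fraction of the rescaled rows of $G$ are close to a low-dimensional space, with residuals that have large positive diagonal entries. It then discards the few coordinates on which that space is concentrated. Finally it lowers the dimension by a factor of order $\log n$, while keeping the errors small enough for the polynomial argument.

Strategic complementarity enters in that last argument: the diagonal entry $-\beta$ cannot be a link strength. The result fails with negative links. If $n$ is even, all links equal $-1$ and all thresholds equal $(1-n)/2$, then every set of $n/2$ agents is a strict equilibrium.

\section{What a Transformation Can Absorb}
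LTZ remove differences in thresholds at the cost of one auxiliary agent. One might hope to remove differences among an agent's link strengths as cheaply. The next result rules this out, even if the network may be rebuilt from scratch, the auxiliary agents may be strategic, and the only requirement is that the number of strict equilibria does not fall.

\begin{cor}\label{cor:absorb}
For each fixed $L\ge1$ there is a constant $c'_L>0$ with the following property. For all sufficiently large $n$, there is an $n$-agent game with $L+1$ levels, a connected undirected network and a common threshold, such that any game with $L$ levels and at least as many strict equilibria has at least $n+c'_Ln^{1/(L+1)}\log n$ agents.
\end{cor}

For $L=1$, the original game has just two kinds of links, weak ones of strength $1$ and strong ones of strength $2$. An unweighted replacement needs at least order $\sqrt n\log n$ further agents.

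\section{Conclusion}
When link strengths are integers between $0$ and a fixed $L$, the maximum number of strict equilibria has the same exponential growth rate as the number of all profiles. The shortfall in the exponent has order $n^{1/(L+1)}\log n$. Networks that attain this order need not contain separated groups: it is enough for many profiles to share a few aggregates.

Two questions remain. The constants $c_L$ and $C_L$ obtained here do not match, so the leading coefficient of the shortfall is undetermined even for $L=1$. The upper bound also uses the integer structure of the strengths. It does not settle the case in which each agent uses $L$ arbitrary positive real strengths.

\appendix
\numberwithin{equation}{section}
\numberwithin{lem}{section}
\section{Proofs}\label{sec:proofs}

\paragraph{Proof of Proposition~\ref{prop:example}.}
Setting every $x_j=1$ in \eqref{eq:exposure} gives $d_i=Ln-(L+1)n/m+1=2k$. Since $n/m$ is even, $k-\frac12$ is an integer, so nobody is ever indifferent.

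\textbf{Part (i).} Let $M$ be cohesive, with $T=|M|>0$. By integrality, each $i\in M$ has $\sum_{j\in M}G_{ij}\ge k+\frac12$. Average \eqref{eq:exposure} over $i\in M$ and apply Cauchy--Schwarz to each attribute:
\[
\frac n2\Big(L-\frac{L+1}m\Big)\le LT-\frac1T\sum_{a,v}T_{a,v}^2\le T\Big(L-\frac{L+1}m\Big).
\]
The bracket is positive because $m\ge4$, so $T\ge n/2$. If $T=n/2$, then equality holds throughout. In that case $T_{a,v}=T/m$ for all $a,v$, and $M$ is balanced.

\textbf{Part (ii).} As $d_i=2k>0$, both $\emptyset$ and $N$ are equilibria. At a balanced set, \eqref{eq:exposure} equals $k-\frac12+x_i$, so it is an equilibrium. Conversely, let $M\neq\emptyset,N$ be an equilibrium. Since $k$ is half of each degree, both $M$ and $N\setminus M$ are cohesive. By part (i), $|M|=n/2$, and so $M$ is balanced. \hfill\qed

\paragraph{Proof of Proposition~\ref{prop:lower}.}
\textbf{Part (i).} Call a coset of the subgroup generated by $(1,\dots,1)$ a \emph{diagonal}. A diagonal has $m$ elements, and takes each value of each attribute exactly once. The vectors with $i_1-i_2\in\{0,\dots,m/2-1\}$ modulo $m$ make up $m^L/2$ diagonals. Let $N_0$ be the union of $n/(2m)$ of these. Let $\tau$ add $m/2$ to the first attribute. Then $\tau(N_0)$ is a union of diagonals disjoint from $N_0$. So every class of $N=N_0\cup\tau(N_0)$ has the even size $n/m$.

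For each value of the first attribute, $N_0$ has $n/(2m)$ members, which is an even number. Let $\mathcal F$ be the family of subsets of $N_0$ that contain exactly half of these members for each value. Since $\binom{u}{u/2}\ge2^u/(u+1)$ for even $u$, we have $|\mathcal F|\ge2^{n/2}(n+1)^{-m}$.

Sort the sets in $\mathcal F$ by their numbers of members in the $Lm$ classes of the other attributes. There are at most $(n+1)^{Lm}$ types. By Cauchy--Schwarz, the number of ordered pairs $(X,X')$ of the same type is at least
\[
|\mathcal F|^2(n+1)^{-Lm}\ge2^n(n+1)^{-(L+2)m}.
\]
For each such pair, $X\cup\tau(N_0\setminus X')$ is balanced. Indeed, a class of the first attribute receives $n/(4m)$ members from each part. Any other class receives some number $u$ from $X$, and $n/(2m)-u$ from the second part. Different pairs give different sets.

\textbf{Part (ii).} Let $m$ be the least even integer with $m^{L+1}\ge n$, and let $n_0$ be the largest multiple of $4m$ not exceeding $n$. Take the game from part (i) on $n_0$ agents. Each agent is linked to all but at most $(L+1)m$ agents. So for large $n$ any two agents have a common neighbour, and the network is connected.

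Attach each of the remaining $n-n_0<4m$ agents to an original agent by one undirected link of strength $1$, and give her the same threshold $k$. As $k>1$, she always strictly prefers action $0$. Every balanced set thus remains a strict equilibrium. There are at least $2^{n-4m}(n+1)^{-(L+2)m}$ of them, and $m=O(n^{1/(L+1)})$. \hfill\qed

\bigskip
\noindent The proof of Proposition~\ref{prop:upper} needs some notation and two published inequalities. Write $|\cdot|$ for Euclidean length, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Write $P_E$ for orthogonal projection onto a subspace $E$, $e_j$ for a coordinate vector, and $v|_J$ for the restriction of $v$ to the coordinates in $J$.

\smallskip
\noindent\emph{Geometric Brascamp--Lieb inequality} \citep{Ball}. Suppose unit vectors $v_j$ in a Euclidean space $E$ and numbers $\lambda_j>0$ satisfy $\sum_j\lambda_jv_jv_j^\top=I_E$. Then for non-negative integrable functions $\psi_j$ on $\R$,
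\[
\int_E\prod_j\psi_j(x\cdot v_j)^{\lambda_j}\,dx\le\prod_j\Big(\int_\R\psi_j\Big)^{\lambda_j}.
\]

\noindent\emph{Hanson--Wright inequality} \citep[Theorem 1.1]{RV13}. There is an absolute $c>0$ such that, if $z$ has independent mean-zero coordinates in $[-1,1]$, then for every real square matrix $A$ and $u>0$,
\[
\Pr\big(|z^\top Az-\Ex\, z^\top Az|>u\big)\le2\exp\big(-c\min\{u^2/\|A\|_F^2,\ u/\|A\|\}\big).
\]

\begin{lem}\label{lem:ball}
Let $E\subseteq\R^J$ be a non-zero subspace, let $\lambda_j=|P_Ee_j|^2$, and let $y$ be uniform on $\{-1,1\}^J$. For all $a\in E$ and $\delta>0$,
\[
\Ex\exp\Big(-\frac{|P_Ey-a|^2}{2\delta^2}\Big)\le\prod_{j\in J}\big(\delta+0.8\sqrt{\lambda_j}\big)^{\lambda_j}.
\]
\end{lem}

\begin{proof}
Let $X$ be a centred normal variable with standard deviation $\sigma$ and density $\varphi$. As $\varphi$ is unimodal, $\sum_{l\in\Z}\varphi(u+l\pi)\le1/\pi+\varphi(0)$ for all $u$. Also $\cos u\le e^{-u^2/2}$ for $|u|\le\pi/2$. So for $p>0$,
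\begin{equation}\label{eq:cos}
\Ex|\cos X|^p\le\sqrt{\frac{2\pi}p}\Big(\frac1\pi+\frac1{\sigma\sqrt{2\pi}}\Big)\le\frac{0.8+1/\sigma}{\sqrt p}.
\end{equation}
Now let $g$ be a standard Gaussian vector in $E$. Writing the exponential in the lemma as the characteristic function of $g$, and averaging first over $y$, bounds the left side by $\Ex\prod_j|\cos(g_j/\delta)|$. Coordinates with $\lambda_j=0$ contribute a factor of one. For the others put $v_j=P_Ee_j/\sqrt{\lambda_j}$. Then $g_j=\sqrt{\lambda_j}\,g\cdot v_j$ and $\sum_j\lambda_jv_jv_j^\top=I_E$. Apply Brascamp--Lieb with
\[
\psi_j(u)=\big|\cos\big(\sqrt{\lambda_j}\,u/\delta\big)\big|^{1/\lambda_j}(2\pi)^{-1/2}e^{-u^2/2}.
\]
Its left side is $\Ex\prod_j|\cos(g_j/\delta)|$. By \eqref{eq:cos} with $p=1/\lambda_j$ and $\sigma=\sqrt{\lambda_j}/\delta$, we have $\int\psi_j\le\delta+0.8\sqrt{\lambda_j}$.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:upper}.}
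Fix $\gamma\in(0,1]$, to be chosen at the end, and put
\[
D=\gamma\,n^{1/(L+1)}\log n\le\sqrt n\log n .
\]
Suppose that a game with $L$ levels has at least $2^ne^{-D}$ strict equilibria. We derive a contradiction for $n$ sufficiently large in terms of $L$ and $\gamma$. No constant below depends on $\gamma$.

\medskip
\noindent\textbf{Step 1: Normalisation.}
Rescale the rows and thresholds so that $G_{ij}\in\{0,\dots,L\}$. Replace each $k_i$ by $\lfloor k_i\rfloor+\frac12$, which preserves every strict equilibrium. Write profiles as $y=2x-\mathbf 1\in\{-1,1\}^N$, and let $S$ be the set of strict equilibria. With $G_i$ the $i$th row of $G$, put
\[
f_i(y)=2\Big(\sum_jG_{ij}x_j-k_i\Big)=G_i\cdot y+d_i-2k_i .
\]
Then $y_if_i(y)\ge1$ for all $y\in S$.

Set $\varepsilon=10^{-4}$. Let $s_i\ge1$ be the least number such that $|f_i|\le s_i$ on at least a fraction $1-\varepsilon$ of $S$. Put $b_i=G_i/s_i$ and $F_i=f_i/s_i$. Then $|b_i|\le L\sqrt n$, and for $y$ uniform on $S$,
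\begin{equation}\label{eq:quantile}
\Pr(|F_i(y)|\le1)\ge1-\varepsilon,\qquad\Pr(|F_i(y)|\ge1)\ge\varepsilon .
\end{equation}
Choose a set $I_0$ of at least $n/2$ agents such that either $s_i\le n^{0.1}$ for all $i\in I_0$ (Case A), or $s_i>n^{0.1}$ for all $i\in I_0$ (Case B).

\medskip
\noindent\textbf{Step 2: The rows are close to a space of low dimension.}
Given $J\subseteq N$ and $K>0$, define the \emph{score} of a set $R\subseteq I_0$ to be $K^{-|R|}$ times the $|R|$-dimensional volume of the parallelepiped spanned by $(b_i|_J)_{i\in R}$. The empty set has score one. Call a set of maximum score a \emph{$(J,K)$-basis}. Comparing a $(J,K)$-basis $R$ with the sets obtained by removing or adding one agent gives two properties:
\begin{itemize}
\item for each $i\in R$, the vector $b_i|_J$ is at distance at least $K$ from the span of $(b_\ell|_J)_{\ell\in R\setminus\{i\}}$;
\item for each $i\in I_0$, the vector $b_i|_J$ is within distance $K$ of the span of $(b_\ell|_J)_{\ell\in R}$.
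\end{itemize}
Call a subspace $U\subseteq\R^J$ \emph{flat} if $|P_Ue_j|^2\le n^{-0.45}$ for all $j\in J$.

\begin{lem}\label{lem:basis}
Let $R$ be a $(J,K)$-basis with $K\ge1000$.

\noindent(i) $|R|\le50D$.

\noindent(ii) Suppose that $K=n^{0.1}$, and that all $b_i|_J$ with $i\in R$ are within distance $1000$ of a flat subspace $U$. Then $|R|\le100D/\log n$.
\end{lem}

\begin{proof}
Assume $t=|R|\ge1$. By \eqref{eq:quantile} and Markov's inequality, at least half of $S$ violates at most $2\varepsilon t$ of the inequalities $|F_i(y)|\le1$, $i\in R$. By the entropy bound for binomial coefficients, there are at most $e^{0.002t}$ subsets of $R$ of size at most $2\varepsilon t$. So there are $R'\subseteq R$ of size $t'\ge t/2$ and $S'\subseteq S$ of size at least $\frac12e^{-0.002t}|S|$, such that $|F_i(y)|\le1$ for all $i\in R'$ and $y\in S'$.

Let $B$ have rows $b_i|_J$, $i\in R'$. The $i$th diagonal entry of $(BB^\top)^{-1}$ is the inverse square of the distance from row $i$ to the span of the other rows. Hence $\tr\big((BB^\top)^{-1}\big)\le t'/K^2$, and at least $t'/2$ singular values of $B$ are at least $K/\sqrt2$. Let $E$ be spanned by the corresponding right singular vectors. Then $d=\dim E\ge t'/2\ge t/4$, and
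\begin{equation}\label{eq:sing}
|P_Ev|^2\le2K^{-2}|Bv|^2\qquad\text{for all }v\in\R^J.
\end{equation}
If $y,y'\in S'$ agree outside $J$, then $v=(y-y')|_J$ satisfies $|Bv|^2\le4t'\le8d$. So $|P_Ev|^2\le16d/K^2$.

Fix the coordinates outside $J$ so that $S'$ has the greatest possible density in the resulting subcube. That density is at least $\frac12e^{-D-0.002t}$. Pick $y'\in S'$ in this subcube, and apply Lemma~\ref{lem:ball} with $a=P_E(y'|_J)$ and $\delta=100/K$. At each point of $S'$ in the subcube, the exponential is at least $e^{-0.0008d}$. Since $t\le4d$, we obtain
\begin{equation}\label{eq:product}
e^{-D-1-0.01d}\le\prod_{j\in J}\big(100/K+0.8\sqrt{\lambda_j}\big)^{\lambda_j},
\qquad\text{where }\lambda_j=|P_Ee_j|^2,\quad\sum_j\lambda_j=d .
\end{equation}
Every base in this product is at most $0.9<e^{-0.105}$. Thus $0.095d\le D+1$, which gives (i).

For (ii), put $\mu_j=|P_E(I-P_U)e_j|^2$. By \eqref{eq:sing},
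\[
\sum_j\mu_j\le2K^{-2}\|B(I-P_U)\|_F^2\le2\cdot10^6\,t\,n^{-0.2}\le d/8 .
\]
Flatness gives $\sqrt{\lambda_j}\le n^{-0.225}+\sqrt{\mu_j}$. So any $j$ with $\sqrt{\lambda_j}>2n^{-0.225}$ has $\lambda_j\le4\mu_j$, and these $j$ contribute at most $d/2$ to $\sum_j\lambda_j$. For every other $j$, the base in \eqref{eq:product} is at most $n^{-0.09}$. Therefore $0.045\,d\log n\le D+1+0.01d$. For large $n$ this gives $d\le25D/\log n$, and (ii) follows.
\end{proof}

Let $R_1$ be an $(N,1000)$-basis, and let $V$ be the span of $(b_i)_{i\in R_1}$. For $i\in I_0$ put $w_i=b_i-P_Vb_i$, with coordinates $w_{ij}$. Then
\[
r:=\dim V\le50\sqrt n\log n,\qquad|w_i|\le1000 .
\]
Note that $V$ is also spanned by the integer vectors $(G_i)_{i\in R_1}$.

\medskip
\noindent\textbf{Step 3: Many residuals have a positive diagonal entry.}

\begin{lem}\label{lem:diag}
There is an absolute constant $c_0>0$ such that at least $c_0n$ agents $i\in I_0$ have $w_{ii}\ge c_0$.
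\end{lem}

\begin{proof}
Let $W$ be the $n\times n$ matrix with rows $w_i$ for $i\in I_0$, and zero rows elsewhere. Then $\|W\|_F\le1000\sqrt n$. Let $Q$ be the span of its leading $\lceil\sqrt n\rceil$ right singular vectors, and put $W'=W(I-P_Q)$. Then
\[
\|W'\|_F\le1000\sqrt n,\qquad\|W'\|\le1000n^{1/4},\qquad|\tr W-\tr W'|\le\|W\|_F\|P_Q\|_F=O(n^{3/4}).
\]
For $i\in I_0$, the row $w'_i$ of $W'$ satisfies $b_i-w'_i\in V':=V+Q$ and $|b_i-w'_i|=O(\sqrt n)$.

Let $\mathcal A(y)=\{i\in I_0:|F_i(y)|\ge1\}$. By \eqref{eq:quantile}, the average of $|\mathcal A(y)|$ over $S$ is at least $\varepsilon n/2$. So at least a fraction $\varepsilon/4$ of $S$ has $|\mathcal A(y)|\ge\varepsilon n/4$. Sort these profiles by rounding each coordinate of $P_{V'}y$, in an orthonormal basis of $V'$, down to a multiple of $n^{-2}$. There are at most $n^{3\dim V'}=\exp(O(\sqrt n\log^2n))$ outcomes. So there is a set $S_0\subseteq S$ with $|S_0|\ge2^n\exp(-n^{0.6})$ such that
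\[
|\mathcal A(y)|\ge\varepsilon n/4\quad\text{and}\quad|P_{V'}(y-y')|\le n^{-3/2}\qquad\text{for all }y,y'\in S_0 .
\]

Draw $y$ and $y'$ independently and uniformly from the whole cube $\{-1,1\}^N$, and put $z=(y-y')/2$. The coordinates of $z$ are independent, with mean zero and variance $1/2$. Consider two events:
\begin{itemize}
\item $|z^\top W'z-\frac12\tr W'|>n^{0.9}$. By Hanson--Wright, this has probability $\exp(-\Omega(n^{0.65}))$.
\item $|\mathcal A(y)|\ge\varepsilon n/4$, but $z_i\ne0$ for fewer than a quarter of the agents in $\mathcal A(y)$. By Hoeffding's inequality conditional on $y$, this has probability at most $\exp(-\varepsilon n/32)$.
\end{itemize}
Both $y$ and $y'$ lie in $S_0$ with probability at least $\exp(-2n^{0.6})$, which exceeds the sum of these two probabilities. Fix a pair $y,y'\in S_0$ for which neither event occurs.

If $z_i\neq0$, then $z_i=y_i=-y'_i$. As both profiles are strict equilibria,
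\[
z_i(b_i\cdot z)=\tfrac12z_i\big(F_i(y)-F_i(y')\big)=\tfrac12\big(|F_i(y)|+|F_i(y')|\big).
\]
So $z_i(b_i\cdot z)\geq 0$ for every $i$, and $z_i(b_i\cdot z)\ge\frac12$ for at least $\varepsilon n/16$ agents in $I_0$. Also $|(b_i-w'_i)\cdot z|=O(1/n)$ for $i\in I_0$. Hence
\[
\frac{\varepsilon n}{32}\le\sum_{i\in I_0}z_i(b_i\cdot z)=z^\top W'z+O(1)\le\tfrac12\tr W+O(n^{0.9}).
\]
It follows that $\tr W\ge\varepsilon n/20$. Since $w_{ii}\le1000$, at least $\varepsilon n/40000$ agents have $w_{ii}\ge\varepsilon/40$. Take $c_0=\varepsilon/40000$.
\end{proof}

\noindent\textbf{Step 4: Removing concentrated coordinates.}

\begin{lem}\label{lem:flat}
There is a set $J\subseteq N$ with $|N\setminus J|=o(n)$ such that $V|_J=\{v|_J:v\in V\}$ is flat.
\end{lem}

\begin{proof}
For any $J$, the space $V|_J$ is spanned by integer vectors. So $\Lambda_J=V|_J\cap\Z^J$ is a lattice of full rank in $V|_J$. Let $\Delta(J)$ be its covolume, taken to be one for the zero space. Then $\Delta(J)\ge1$, since its square is a positive Gram determinant of integer vectors. Also $\Delta(N)\le(L\sqrt n)^r$, since $\Lambda_N$ contains the $r$ independent vectors $(G_i)_{i\in R_1}$.

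Start with $J=N$. While some $j\in J$ has $\lambda:=|P_{V|_J}e_j|^2>n^{-0.45}$, remove $j$ from $J$. There are two kinds of removal.
\begin{itemize}
\item If $\lambda<1$, deleting coordinate $j$ is a bijection from $V|_J$ to $V|_{J\setminus\{j\}}$ that multiplies volumes by $\sqrt{1-\lambda}$. It maps $\Lambda_J$ into $\Lambda_{J\setminus\{j\}}$. So $\log\Delta$ falls by at least $n^{-0.45}/2$.
\item If $\lambda=1$, then $e_j\in\Lambda_J$, and $\Lambda_J$ is the orthogonal sum of $\Z e_j$ and $\Lambda_{J\setminus\{j\}}$. So $\Delta$ is unchanged and the dimension falls by one.
\end{itemize}
The process therefore stops after at most $r+2rn^{0.45}\log(L\sqrt n)=O(n^{0.95}\log^2n)$ removals.
\end{proof}

\noindent\textbf{Step 5: Lowering the dimension.}
Fix this $J$, and put $U=V|_J$ and $K=n^{0.1}$. For $i\in I_0$ let $u_i=(P_Vb_i)|_J\in U$, so that $b_i|_J=u_i+w_i|_J$. Let $R_2$ be a $(J,K)$-basis. By Lemma~\ref{lem:basis}(ii),
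\begin{equation}\label{eq:R2}
|R_2|\le100\gamma\,n^{1/(L+1)} .
\end{equation}

\begin{lem}\label{lem:reduce}
There is a subspace $Y\subseteq U$ with $\dim Y\le40|R_2|$ such that, for each $i\in I_0$, we can write $u_i=p_i+\xi_i$ with $p_i\in Y$, $\xi_i\in U$ and $|\xi_i|\le2\min\{K,s_i\}$.
\end{lem}

\begin{proof}
\textbf{Case A.} Take $Y=U$ and $\xi_i=0$. It remains to bound $q=\dim U$, and we may assume $q\ge1$. Choose $q$ agents in $R_1$ whose rows $G_i|_J$ form a basis of $U$, and let $A$ be the integer matrix with these rows. Choose a set $T$ of $q$ columns such that the square submatrix $A_T$ is invertible.

The principal submatrix of $P_U=A^\top(AA^\top)^{-1}A$ indexed by $T$ has determinant $\det(A_T)^2/\det(AA^\top)$. By Hadamard's inequality for positive semidefinite matrices and flatness, this is at most $n^{-0.45q}$. As $\det A_T$ is a non-zero integer,
\[
\sqrt{\det(AA^\top)}\ge n^{0.225q}.
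\]
Now $s_i\le n^{0.1}$ for the chosen agents, and $K=n^{0.1}$. So their score is at least $n^{0.025q}$. The score of $R_2$ is at most $(L\sqrt n)^{|R_2|}\le n^{|R_2|}$. Since $R_2$ has maximum score, $q\le40|R_2|$.

\textbf{Case B.} Let $Y_0$ be the span of $(b_i|_J)_{i\in R_2}$, and take $Y=P_UY_0$. Each $u_i$ is within distance $K+1000\le2K$ of $Y_0$. As $u_i\in U$, it is also within $2K$ of $Y$. Take $p_i=P_Yu_i$. Then $|\xi_i|\le2K$, and $K<s_i$ in this case.
\end{proof}

\noindent\textbf{Step 6: The polynomial argument.}
Let $I_1=\{i\in I_0\cap J:w_{ii}\ge c_0\}$. By Lemmas~\ref{lem:diag} and~\ref{lem:flat}, $|I_1|\ge c_0n/2$. For $i\in I_1$ put $h_i=\xi_i+w_i|_J$, so that $p_{ij}=G_{ij}/s_i-h_{ij}$ for $j\in J$. Since $\xi_i\in U$ and $U$ is flat,
\[
|\xi_{ij}|\le|\xi_i|\,|P_Ue_j|\le2n^{-0.125},\qquad\sum_j\xi_{ij}^4\le4n^{-0.25}|\xi_i|^2\le16n^{-0.05}.
\]
Together with $|w_i|\le1000$, $|\xi_i|\le 2s_i$ and $s_i\ge1$, this gives
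\begin{equation}\label{eq:h}
h_{ii}\ge c_0/2,\qquad|h_{ij}|\le1001,\qquad|h_i|\le1002s_i,\qquad\sum_jh_{ij}^4=O(1).
\end{equation}
Define a square matrix $Z$, with rows and columns indexed by $I_1$, by
\[
Z_{ij}=\prod_{a=0}^L\Big(\frac a{s_i}-p_{ij}\Big)=\prod_{a=0}^L\Big(\frac{a-G_{ij}}{s_i}+h_{ij}\Big).
\]

Row $i$ of $Z$ is obtained by applying a polynomial of degree $L+1$ to each coordinate of $p_i\in Y$ and restricting to $I_1$. The polynomial depends on $i$. But every row lies in the span of the coordinatewise products of at most $L+1$ vectors from a fixed basis of $Y$, with repetition allowed, restricted to $I_1$. By Lemma~\ref{lem:reduce} and \eqref{eq:R2},
\begin{equation}\label{eq:rankup}
\rank Z\le(\dim Y+1)^{L+1}\le\big(4000\gamma\,n^{1/(L+1)}+1\big)^{L+1}.
\end{equation}

On the diagonal $G_{ii}=0$, so every factor is at least $h_{ii}$, and $Z_{ii}\ge(c_0/2)^{L+1}$. In any entry, the factor with $a=G_{ij}$ equals $h_{ij}$. Each of the other $L\ge1$ factors has absolute value at most $L/s_i+|h_{ij}|$, which is $O(1)$. Hence $|Z_{ij}|=O(|h_{ij}|/s_i+h_{ij}^2)$. By \eqref{eq:h},
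\[
\sum_jZ_{ij}^2=O\Big(\frac{|h_i|^2}{s_i^2}+\sum_jh_{ij}^4\Big)=O(1).
\]
The absolute value of the trace of a square matrix is at most the sum of its singular values. So Cauchy--Schwarz gives
\begin{equation}\label{eq:ranklow}
\rank Z\ge\frac{(\tr Z)^2}{\|Z\|_F^2}\ge\kappa n,
\end{equation}
where $\kappa>0$ depends only on $L$.

Choose $\gamma$ so that $(4000\gamma)^{L+1}<\kappa$. Then \eqref{eq:rankup} contradicts \eqref{eq:ranklow} for all sufficiently large $n$. This proves the proposition with $c_L=\gamma/\log2$. \hfill\qed

\paragraph{Proof of Corollary~\ref{cor:main}.}
Combine Proposition~\ref{prop:lower}(ii) with Proposition~\ref{prop:upper}. \hfill\qed

\paragraph{Proof of Corollary~\ref{cor:absorb}.}
Take the game from Proposition~\ref{prop:lower}(ii) with $L+1$ levels. Suppose a game with $L$ levels and $n'$ agents has at least as many strict equilibria. It has $2^{n'}$ profiles, so $n'\ge n/2$ for large $n$. Proposition~\ref{prop:upper} then gives
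\[
n'-c_L(n/2)^{1/(L+1)}\log(n/2)\ \ge\ n-C_{L+1}n^{1/(L+2)}\log n .
\]
The last term is $o(n^{1/(L+1)}\log n)$, and the claim follows. \hfill\qed

\end{document}
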